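# The Efficiency Bound for Matching with a Fixed Number of Matches, and the Exact Gain from Consulting the Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we determine how precise a matching estimator can be when each missing potential outcome is imputed from a fixed number $M$ of donors. The setting is an observational study with two or more treatment levels, under unconfoundedness, strict overlap and bounded conditional fourth moments. The matches may come from any algorithm, and may depend on the outcomes through at most $B$ nats of information in a worst-case Kullback–Leibler sense. We prove that the local asymptotic minimax risk for a treatment contrast is at least the semiparametric bound plus $d(B)$ times an explicit penalty, where $d(B)\in(0,1]$ solves $d-1-\log d=2B$. A quota matching rule attains this value for every $B$ when the generalized propensity score is estimated at the parametric rate, with no smoothness of the outcome regression. For population average effects with $M=1$, the best outcome-blind matching is then within a factor $9/8$ of the semiparametric bound. Using the outcomes to choose among $K$ candidate matchings can shrink the penalty by a factor of order $K^{-2}$, and no further. Finally, if the outcome variance is bounded below, a blind rule that is consistent for all bounded outcomes cannot avoid the variance inflation caused by instruments.

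## 1 Introduction

Matching is valued because it fills in missing potential outcomes with the outcomes of actual, comparable units. Rosenbaum and Rubin (1983) show that comparability on the propensity score is enough. Yang et al. (2016) use the generalized propensity score (GPS) to extend the method to several treatment levels. A further attraction is that the matches can be fixed before any outcome is seen, as Rubin (2007) recommends.

Much is known about the precision of particular matching algorithms. Abadie and Imbens (2006, 2016) show that nearest-neighbor matching with a fixed number $M$ of matches misses the semiparametric bound of Hahn (1998). With one continuous covariate, the variance can be larger by a factor approaching $1+1/(2M)$. Ulloa-Pérez et al. (2024) find the best augmentation of the propensity score model, after which an excess of order $1/M$ remains. Lin et al. (2023), Wang and Zubizarreta (2023) and He and Han (2024) obtain efficiency results in which $M$ is not held fixed. Armstrong and Kolesár (2021) prove optimality of single matching over Lipschitz classes in a regime where bias dominates. To our knowledge, no sharp root-$N$ lower bound covers all matching algorithms with a given $M$.

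The need for such a bound is visible in Zhao and Yang (2021). They select a GPS model with a balance measure that uses the outcomes, in order to keep confounders and precision variables and discard instruments. They rely on empirical evidence for the efficiency of the resulting estimator. They also argue that efficiency makes a departure from Rubin's recommendation necessary. This raises three questions. How precise can matching be? Must the outcomes be consulted? How much does a given amount of outcome information buy?

We answer these questions under unconfoundedness, strict overlap and a moment condition. Theorem 1 is a lower bound for every matching rule, as a function of the outcome information it uses. Theorem 2 attains the bound at every information level, under a rate condition that a correct regular parametric GPS model satisfies. Theorem 3 shows that a blind rule that is consistent for all bounded outcomes cannot exploit unknown instruments, even at a single distribution with outcome variance bounded below.

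Several ingredients come from elsewhere. In survey sampling, it is classical that duplicating respondents as evenly as possible within an imputation class raises the variance by at most one eighth (Hansen et al., 1953; Kalton and Kish, 1984). Chauvet et al. (2011) remove imputation variance by making unrestricted use of the observed outcomes. Our rounding is the pivotal method of Deville and Tillé (1998) and Srinivasan (2001). Measuring adaptivity by information, and the associated use of Gibbs distributions, follow Russo and Zou (2016) and Xu and Raginsky (2017). Our acceptance step resembles rerandomization (Morgan and Rubin, 2012). The main contributions here are the lower bound over all matching rules and the exact trade-off between outcome information and risk.

Section 2 gives the setup. Section 3 defines outcome leakage and constructs the optimal rule. Section 4 states the results, Section 5 evaluates them numerically, and Section 6 discusses their limits. Proofs are in the Supplementary Material.

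## 2 Background

### 2.1 Setup

We observe $N$ independent copies $O_i=(X_i,W_i,Y_i)$ from a law $P$. Here $X$ is a finite-dimensional vector of baseline covariates, $W\in\mathbb W=\{1,\dots,T\}$ is the treatment, and $Y=Y(W)$. Write $D(w)=1\{W=w\}$ and $p(w\mid X)=P(W=w\mid X)$.

**Assumption 1 (Overlap and moments).** There are positive constants $c_0,C_0$ such that $p(w\mid X)\ge c_0$ for all $w$, and $E(Y^4\mid X,W)\le C_0$.

**Assumption 2 (Unconfoundedness).** For a subvector $S$ of $X$, and for each $w$, $Y(w)$ is independent of $(X,W)$ given $S$.

With $S=X$, Assumption 2 is ordinary unconfoundedness. In the terminology of Zhao and Yang (2021), a smaller $S$ consists of the confounders and precision variables. Put
$$m_w(S)=E(Y\mid S,W=w),\qquad \sigma_w^2(S)=\operatorname{var}(Y\mid S,W=w).$$

Fix a nonempty set $\mathcal T\subseteq\mathbb W$, and let $J=1\{W\in\mathcal T\}$ and $q=E(J)$. The estimand is the vector $\mu$ with entries
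$$\mu(w)=E\{Y(w)\mid J=1\}=E\{m_w(S)\mid J=1\}.$$
Taking $\mathcal T=\mathbb W$ gives population average effects, and taking a single level gives effects on the treated. Define
$$\gamma_w(S)=\frac{P(J=1\mid S)}{p(w\mid S)},\qquad
\psi_w=\frac{J\{m_w(S)-\mu(w)\}+D(w)\gamma_w(S)\{Y-m_w(S)\}}{q}.$$
The matrix $V=\operatorname{cov}(\psi)$ is the semiparametric bound (Hahn, 1998, 2004; Cattaneo, 2010).

### 2.2 Matching estimators and their risk

Fix $M\ge1$. A *matching* $\mathcal M$ assigns, to each unit $i$ with $J_i=1$ and each $w\ne W_i$, a list of $M$ donors who received treatment $w$. Let $\widehat Y_i(w)$ be their average outcome, and let $\widehat Y_i(W_i)=Y_i$. With $N_J=\sum_iJ_i$, the matching estimator is
$$\widehat\mu(w)=\frac1{N_J}\sum_iJ_i\widehat Y_i(w)=\frac1{N_J}\sum_iD_i(w)\kappa_iY_i. \tag{1}$$
The weight $\kappa_i$ is $J_i$ plus $1/M$ times the number of uses of unit $i$ as a donor. Thus the weights are nonnegative multiples of $1/M$ and sum to $N_J$ in each arm. We set $\widehat\mu=0$ on the exponentially rare event that some arm has fewer than $M$ units.

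Call $\mathcal D=(X_i,W_i)_{i\le N}$ the *design*, and let $\mathbf Y=(Y_i)_{i\le N}$. A *matching rule* $\Pi$ specifies, for each $N$, a distribution $\Pi(\cdot\mid\mathcal D,\mathbf Y)$ from which $\mathcal M$ is drawn. The rule is *blind* if this distribution does not depend on $\mathbf Y$. Nearest-neighbor matching on a fitted GPS is blind, and so is any choice of model or metric by covariate balance alone.

We compare rules by local minimax risk. Let $\mathcal B_N(H)$ be the set of laws $P'\ll P$ such that:

- $N\,E(dP'/dP-1)^2\le H$;
- $Y$ is independent of $X$ given $(S,W)$ under $P'$;
- under $P'$, the GPS given $S$ is positive and the outcome regressions are bounded in absolute value by $H$.

Fix a matrix $A$ with $T$ columns, such as the matrix of all pairwise contrasts. Define
$$\mathcal R(\Pi)=\lim_{H\to\infty}\liminf_{N\to\infty}\sup_{P'\in\mathcal B_N(H)}E_{P'}\min\big[N|A\{\widehat\mu-\mu(P')\}|^2,\,H\big].$$
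For an estimator with the same centered normal limit along all these local alternatives, $\mathcal R$ is the sum of the asymptotic variances of the contrasts.

## 3 Matching with Limited Outcome Information

### 3.1 Measuring the use of outcomes

**Definition 1 (Leakage).** A rule $\Pi$ has leakage at most $B$ if there is a blind rule $Q$ such that, for every $N$ and every data set,
$$\mathrm{KL}\{\Pi(\cdot\mid\mathcal D,\mathbf Y)\,\|\,Q(\cdot\mid\mathcal D)\}\le B.$$

Leakage bounds the mutual information between the outcomes and the matching, given the design, under every distribution. Leakage zero means that the rule is blind.

Suppose that an analyst builds $K$ blind matchings, with laws $Q_1,\dots,Q_K$, and then uses the outcomes in any way to pick one. Then $\Pi\le\sum_kQ_k$, so the choice $Q=K^{-1}\sum_kQ_k$ shows that the leakage is at most $\log K$. We call this a *$K$-candidate rule*. The procedure of Zhao and Yang (2021), with $K_0$ prespecified models for each arm, is a $K_0^T$-candidate rule.

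### 3.2 The lattice penalty

The efficient weight $\gamma_w(S)$ is usually not a multiple of $1/M$. For real $x$, let $f=Mx-\lfloor Mx\rfloor$ and define
$$\rho(x)=\frac{f(1-f)}{M^2},\qquad g(x)=\frac{1-2f}{M},\qquad \phi(x)=x^2+\rho(x).$$
The function $\rho$ is Lipschitz and has period $1/M$. The function $\phi$ interpolates $x^2$ linearly between multiples of $1/M$, so it is convex.

**Lemma 1.** If $M\kappa$ is an integer, then for every real $x$,
$$(\kappa-x)^2\ge\rho(x)+g(x)(\kappa-x). \tag{2}$$
Equality holds when $M\kappa$ is $\lfloor Mx\rfloor$ or $\lfloor Mx\rfloor+1$.

Indeed, (2) is a rearrangement of $(M\kappa-\lfloor Mx\rfloor)(M\kappa-\lfloor Mx\rfloor-1)\ge0$. We define the *lattice penalty* by
$$\Omega=\operatorname{diag}(\omega_1,\dots,\omega_T),\qquad \omega_w=q^{-2}E\big[D(w)\,\sigma_w^2(S)\,\rho\{\gamma_w(S)\}\big].$$
Rounding to the nearest multiple would produce less noise than $\Omega$. However, it is biased when the outcome regression moves in the direction $\sigma_w^2\,g(\gamma_w)$. That direction drives the lower bound.

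### 3.3 Quota matching

Choose a partition of the range of $S$ into $L_N$ cells, and a positive GPS estimate $\widehat p(w\mid S)$ computed from the design. Carry out Steps 1–3 for each $w$ with $\mathcal T\ne\{w\}$. The *donors* are the units with $W_i=w$, and the *recipients* are those with $W_i\in\mathcal T\setminus\{w\}$.

**Step 1 (Quotas).** Let $\widehat o_i=\sum_{w'\in\mathcal T\setminus\{w\}}\widehat p(w'\mid S_i)/\widehat p(w\mid S_i)$. A donor's *share* is $\widehat o_i$ divided by the total of $\widehat o_j$ over the donors in its cell. A cell is *usable* if it has a donor and no share exceeds $1/M$. In a usable cell with $n$ recipients, donor $i$ gets the quota $x_i=Mn\times\text{share}_i$.

**Step 2 (Rounding).** While a cell has two non-integer quotas, take the first two, add $t$ to one, and subtract $t$ from the other. The random amount $t$ has mean zero and takes two values: the positive and the negative number nearest zero at which one of the two quotas becomes an integer. Cells and arms are rounded independently. The process ends with integers $k_i\in\{\lfloor x_i\rfloor,\lceil x_i\rceil\}$ whose cell total is $Mn$.

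**Step 3 (Assignment).** In a usable cell, give each recipient $M$ distinct donors so that donor $i$ is used $k_i$ times. This is possible because $k_i\le n$: list the copies of each donor consecutively and deal them out in rotation. Among feasible assignments, one may minimize total covariate distance. Recipients in the other cells get their $M$ nearest donors, with ties broken by index.

These steps define a blind rule $Q^*$. Let $\overline\mu$ be the estimator obtained by using $x_i$ in place of $k_i$, and put
$$R(\mathcal M)=\sqrt N\{\widehat\mu(\mathcal M)-\overline\mu\}.$$

**Step 4 (Outcome adjustment).** For $\lambda\ge0$, define
$$\Pi_\lambda(\mathcal M)\propto Q^*(\mathcal M)\exp\{-\lambda|AR(\mathcal M)|^2/2\},\qquad b_N(\lambda)=\mathrm{KL}(\Pi_\lambda\|Q^*).$$
For $B>0$, let $\widehat\lambda$ be the largest $\lambda\le N$ with $b_N(\lambda)\le B$. For $B=0$, let $\widehat\lambda=0$. The rule $\Pi^B=\Pi_{\widehat\lambda}$ has leakage at most $B$ by construction.

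For a given $\lambda$, one can sample from $\Pi_\lambda$ by repeating Steps 2–3 and accepting each draw with probability $\exp(-\lambda|AR|^2/2)$. The final estimator is always the plain matched average (1).

## 4 Theoretical Properties

Let $\nu_j$ denote the eigenvalues of $\Sigma=A\Omega A^{\mathrm T}$, and define
$$b(\lambda)=\frac12\sum_j\Big\{\log(1+\lambda\nu_j)-\frac{\lambda\nu_j}{1+\lambda\nu_j}\Big\}.$$
If $\Sigma\neq0$, then $b$ increases strictly from $0$ to $\infty$, and we let $\lambda_B$ solve $b(\lambda_B)=B$. If $\Sigma=0$, we set $\lambda_B=0$.

**Theorem 1 (Efficiency bound for matching).** Suppose Assumptions 1 and 2 hold, and let $0\le B<\infty$. Every matching rule with leakage at most $B$ satisfies
$$\mathcal R(\Pi)\ \ge\ \operatorname{tr}(AVA^{\mathrm T})+\sum_j\frac{\nu_j}{1+\lambda_B\nu_j}. \tag{3}$$
In particular, every blind rule has risk at least $\operatorname{tr}\{A(V+\Omega)A^{\mathrm T}\}$.

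The theorem does not require the estimator to be asymptotically normal, and it does not limit how often a donor is used. The rule may even be tailored to $P$. Unless $\Sigma=0$, no matching rule with finite leakage reaches the semiparametric bound.

**Remark 1.** The same proof applies if the rule also outputs a vector that is added to $\widehat\mu$, with leakage measured for the pair. Also, by contiguity, changing an estimator by $o_p(N^{-1/2})$ under $P$ does not change $\mathcal R$. Hence the blind bound covers bias-corrected matching (Abadie and Imbens, 2011) whenever the fitted correction is within $o_p(N^{-1/2})$ of the correction based on the true $m_w$.

For attainment, let $e_N$ be the largest, over $w$, of the $L^2(P)$ distance from $m_w(S)$ to the functions that are constant on cells.

**Assumption 3 (GPS estimate and partition).** The values $\widehat p(w\mid S_i)$ are bounded below by a positive constant with probability tending to one. For each $w$,
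$$N^{-1}\sum_i\{\widehat p(w\mid S_i)-p(w\mid S_i)\}^2=O_p(\delta_N^2).$$
The partitions are nonrandom, and
$$L_N=o(N^{1/2}),\qquad e_N\to0,\qquad \delta_N=o(N^{-1/4}),\qquad \delta_Ne_N=o(N^{-1/2}).$$

A correct multinomial logit model for $p(w\mid S)$, with bounded covariates and nonsingular information, gives $\delta_N=N^{-1/2}$ by maximum likelihood. Any nested partitions that generate the Borel sets give $e_N\to0$ by martingale convergence. In that case Assumption 3 needs no smoothness of $m_w$, and the covariates may be discrete, continuous or mixed.

**Theorem 2 (Attainment).** Suppose Assumptions 1–3 hold, and let $0\le B<\infty$. For the rule $\Pi^B$, for every $H$, and under every sequence $P_N\in\mathcal B_N(H)$,
$$\sqrt N A\{\widehat\mu-\mu(P_N)\}\ \xrightarrow{d}\ \mathcal N\big\{0,\ AVA^{\mathrm T}+\Sigma(I+\lambda_B\Sigma)^{-1}\big\}.$$
Consequently $\Pi^B$ attains equality in (3). The limiting covariance is consistently estimated by the formula in Section S.3.

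**Corollary 1 (A single contrast).** Suppose Assumptions 1–3 hold and $A=a^{\mathrm T}$ has one row.

(i) The smallest risk among rules with leakage at most $B$ is
$$a^{\mathrm T}Va+d(B)\,a^{\mathrm T}\Omega a,$$
where $d(B)\in(0,1]$ solves $d-1-\log d=2B$.

(ii) The infimum of the risk over $K$-candidate rules lies between
$$a^{\mathrm T}Va+\frac{a^{\mathrm T}\Omega a}{eK^2}\qquad\text{and}\qquad a^{\mathrm T}Va+\frac{\pi\,a^{\mathrm T}\Omega a}{K^2}.$$

We next consider the size of the penalty and the choice of covariates. For a subvector $Z$ of $X$, let $V(Z)$ and $\Omega(Z)$ be the matrices computed with $Z$ in place of $S$.

**Proposition 1 (Population average effects).** Suppose Assumptions 1 and 2 hold and $\mathcal T=\mathbb W$.

(i) $\Omega\preceq V/\{4M(M+1)\}$, and the constant cannot be improved.

(ii) If $W$ is independent of $S$ given $Z$, then for every $d\in[0,1]$,
$$V(Z)+d\,\Omega(Z)\succeq V(S)+d\,\Omega(S).$$

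When the four types of covariates in Zhao and Yang (2021) are mutually independent, part (ii) applies to every $Z$ that contains the confounders. Their recommended adjustment set therefore minimizes the matching bound among these sets, for each contrast and each $B$. The case $d=0$ is known (Hahn, 2004; Rotnitzky and Smucler, 2020).

**Remark 2.** Take $\mathcal T=\mathbb W$ and $M=1$, and write $p=p(w\mid S)$. The variance of nearest-neighbor matching on the true GPS, denoted $\sigma^2(w)$ in Theorem 2 of Zhao and Yang (2021), is at least
$$V_{ww}+\tfrac12E\{\sigma_w^2(S)(1/p-p)\}$$
by the law of total variance. Since $\rho(x)\le x-1$ for $x\ge1$, we have $\omega_w\le E\{\sigma_w^2(S)(1-p)\}$. Hence that estimator is strictly worse than the blind bound unless $\sigma_w^2(S)=0$ almost surely.

Theorem 2 takes $S$ as given. If a selection procedure finds $S$ with probability tending to one, then $Q^*$ applied to the selected set has the same risk, by contiguity. The last theorem shows that a blind rule that must work for all outcomes cannot imitate this. Put $\gamma_w^X=P(J=1\mid X)/p(w\mid X)$.

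**Theorem 3 (Blind rules cannot exploit unknown instruments).** Suppose Assumptions 1 and 2 hold and each $\sigma_w^2(S)$ is bounded away from zero. Consider a blind rule such that
$$\widehat\mu(w)\xrightarrow{p}E\{E(Y\mid X,W=w)\mid J=1\}\quad\text{for all }w$$
under every law that has bounded $Y$ and the same $(X,W)$-marginal as $P$. Then, for every $a\in\mathbb R^T$,
$$\lim_{H\to\infty}\liminf_{N\to\infty}E_P\min\big[N\{a^{\mathrm T}(\widehat\mu-\mu)\}^2,H\big]\ \ge\ q^{-2}\sum_wa_w^2E\{D(w)\sigma_w^2(S)\phi(\gamma_w^X)\}. \tag{4}$$

The bound (4) holds at $P$ itself and involves the GPS given all covariates.

## 5 A Numerical Illustration

The numbers in this section are evaluations of the formulas above. Take $\mathcal T=\mathbb W$ and $M=1$, and consider estimating one $\mu(w)$. Suppose that $m_w$ is a function of $p=p(w\mid S)$, which is the most favorable case for matching on the true GPS. Each asymptotic variance then has the form
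$$\operatorname{var}\{m_w(S)\}+E\{\text{factor}(p)\,\sigma_w^2(S)/p\}.$$
The semiparametric bound has factor one. Table 1 gives the other factors, using $d(\log2)\approx0.102$.

| $p$ | Nearest neighbor | Best blind rule | Best rule with $B=\log 2$ |
|---|---|---|---|
| 0.75 | 1.219 | 1.125 | 1.013 |
| 0.50 | 1.375 | 1.000 | 1.000 |
| 0.40 | 1.420 | 1.040 | 1.004 |
| 0.30 | 1.455 | 1.020 | 1.002 |
| 0.15 | 1.489 | 1.005 | 1.001 |

*Table 1: Variance inflation factors with one match per missing outcome.*

When scores are small, as is typical with many treatment levels, almost all of the nearest-neighbor loss can be removed without seeing an outcome. One bit of leakage removes about 90% of what remains.

Unknown instruments make blindness far more costly. Let $T=2$, let $X$ be a fair coin, and let $p(1\mid X)$ equal $\varepsilon$ or $1-\varepsilon$ according to $X$. Let $Y$ have variance one and be independent of $(X,W)$. For the average effect, the bound (4) is at least $1/\{\varepsilon(1-\varepsilon)\}$. Now use quota matching, and drop $X$ when, in both arms, the outcome means at the two values of $X$ differ by less than $N^{-1/3}$. This two-candidate rule is also consistent for all bounded outcomes, and its asymptotic variance at $P$ is $4$. The ratio is unbounded as $\varepsilon\to0$.

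## 6 Discussion

We have found the minimax risk of matching with a fixed number of matches, at every level of outcome leakage. The results separate two reasons for consulting the outcomes. One is to learn which covariates can be ignored, and the gain from this can be arbitrarily large. The other is to offset the noise from using donors a whole number of times. For population effects that noise is modest, and its removal follows the curve $d(B)$.

The results have limits. The bound concerns estimators of the form (1) and the corrections in Remark 1. It does not cover full matching, kernel weights, or designs that discard target units. Attainment uses the fitted GPS values to set quotas, so it needs more than a correct ordering of the scores. For $K$-candidate rules we have determined the order $K^{-2}$, but not the best constant. All risk statements are asymptotic, and the finite-sample choice of cells remains to be studied.

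# Supplementary Material

Section S.1 collects notation and standard tools. Section S.2 contains the proofs, and Section S.3 treats variance estimation.

## S.1 Notation and Tools

The letters $c$ and $C$ denote positive constants that may change between lines, and $\|\cdot\|$ is the $L^2(P)$ norm. The functions $m_w,\sigma_w^2,\gamma_w,\psi$ are always those of $P$. Write
$$\epsilon_i=Y_i-m_{W_i}(S_i),\qquad \sigma_i^2=\sigma^2_{W_i}(S_i),\qquad \gamma_i=\gamma_{W_i}(S_i),$$
$$\widehat q=N_J/N,\qquad \Psi_N=N^{-1/2}\sum_i\psi(O_i).$$
We ignore the event that an arm has fewer than $M$ units, since its probability vanishes under all laws considered.

We use four standard facts.

**(a) The Donsker–Varadhan inequality.** For bounded $F$, $E_{\mathbb P}F\ge-\mathrm{KL}(\mathbb P\|\mathbb Q)-\log E_{\mathbb Q}e^{-F}$. In particular, for a random vector $\Xi$ and $\lambda,H>0$,
$$\frac\lambda2E_{\mathbb P}\min(|\Xi|^2,H)\ge-\mathrm{KL}(\mathbb P\|\mathbb Q)-\log\big(E_{\mathbb Q}e^{-\lambda|\Xi|^2/2}+e^{-\lambda H/2}\big). \tag{S.1}$$

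**(b) A Gaussian identity.** For a standard normal vector $\zeta$, $e^{-\lambda|y|^2/2}=E\exp(\mathrm i\sqrt\lambda\,\zeta^{\mathrm T}y)$.

**(c) Le Cam's third lemma.** Suppose $\sqrt N(dP_N/dP-1)\to v$ in $L^2(P)$. Suppose also that a possibly randomized statistic and $N^{-1/2}\sum_iv(O_i)$ converge jointly under $P$ to $(\Xi,\Lambda)$. Then their limit law under $P_N$ has density $\exp(\Lambda-\|v\|^2/2)$ with respect to their limit law under $P$ (van der Vaart and Wellner, 1996, Section 3.10).

**(d) The Kolmogorov–Rogozin inequality.** For independent centered variables $\epsilon_i$ with variances bounded below and fourth moments bounded above,
$$\sup_y\Pr\Big(\Big|\sum_iz_i\epsilon_i-y\Big|\le1\Big)\le C\Big\{\sum_i\min(z_i^2,1)\Big\}^{-1/2}.$$
See Petrov (1995, Chapter 2). The required bound on the individual concentration functions follows from the Paley–Zygmund inequality applied to the symmetrized variables.

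**Lemma 2.** Fix $H$ and let $P_N\in\mathcal B_N(H)$. Then $P_N^N$ is contiguous to $P^N$, and
$$\mu(P_N)-\mu=E_{P_N}\psi+O(1/N).$$
Moreover, $\Psi_N-\sqrt N\{\mu(P_N)-\mu\}\xrightarrow{d}\mathcal N(0,V)$ under $P_N$.

*Proof.* Let $\xi=dP_N/dP-1$, so that $\|\xi\|^2\le H/N$. The sample likelihood ratio has second moment at most $e^H$, which gives contiguity.

Fix $w$ and write $D=D(w)$. Let $r(S)$ be a bounded version of the regression under $P_N$ minus $m_w(S)$. We have $E_{P_N}\{Dr(\epsilon-r)\}=0$ and $E(Dr\epsilon)=0$. Therefore
$$c_0\|r\|^2\le E(Dr^2)=E\{\xi Dr(\epsilon-r)\}\le C\|\xi\|\,\|r\|,$$
so $\|r\|=O(N^{-1/2})$. Put $q_N=E_{P_N}J$. Since $E(J-D\gamma_w\mid S)=0$,
$$q_N\{\mu(P_N)-\mu\}(w)-qE_{P_N}\psi_w=E_{P_N}\{(J-D\gamma_w)r\}=E\{\xi(J-D\gamma_w)r\}=O(1/N).$$
Both $q_N-q$ and $E_{P_N}\psi_w$ are $O(N^{-1/2})$, which proves the expansion.

Finally, $E|\psi|^4<\infty$. The Cauchy–Schwarz inequality gives $\operatorname{cov}_{P_N}(\psi)\to V$ and uniform integrability of $|\psi|^2$ under $P_N$. The Lindeberg–Feller theorem completes the proof. ∎

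## S.2 Proofs

### The lower bound

For each $w$, define three scores:
$$u_{0w}=J\{m_w(S)-\mu(w)\},\qquad u_{1w}=D(w)\gamma_w(S)\epsilon,\qquad u_{2w}=D(w)g\{\gamma_w(S)\}\epsilon.$$
Stack them as $u\in\mathbb R^{3T}$, and put $\mathcal I=E(uu^{\mathrm T})$ and $U_N=N^{-1/2}\sum_iu(O_i)$. Since $\psi_w=(u_{0w}+u_{1w})/q$, we can write $\psi=\Gamma u$ for a fixed matrix $\Gamma$.

Let $\epsilon^{(N)}$ be $\epsilon1\{|\epsilon|\le N^{1/4}\}$ minus its conditional mean given $(S,W)$. For $h=(h_0,h_1,h_2)\in\mathbb R^{3T}$, put $s_h=h_{1W}\gamma_W(S)+h_{2W}\,g\{\gamma_W(S)\}$ and define
$$\frac{dP_{N,h}}{dP}=\Big(1+\frac{h_0^{\mathrm T}u_0}{\sqrt N}\Big)\Big(1+\frac{s_h\epsilon^{(N)}}{\sqrt N}\Big).$$
Either factor is replaced by $1$ at those $(N,h)$ for which it is not bounded below by $1/2$. For fixed $h$, this happens for only finitely many $N$.

The first factor changes only the law of $(X,W)$. The second changes only the law of $Y$ given $(S,W)$. For fixed $h$, we have $\sqrt N(dP_{N,h}/dP-1)\to h^{\mathrm T}u$ in $L^2(P)$, and $P_{N,h}\in\mathcal B_N(H)$ for large $H$ and $N$. Lemma 2 gives
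$$\sqrt N\{\mu(P_{N,h})-\mu\}\to\Gamma\mathcal Ih. \tag{S.2}$$

Define $G_N=(\widehat q/q)\sqrt N(\widehat\mu-\mu)-\Psi_N$ and $\eta_i=\kappa_i-\gamma_i$. By (1),
$$G_{N,w}=\frac1{q\sqrt N}\sum_iD_i(w)\eta_i\epsilon_i+\frac1{q\sqrt N}\sum_i\{D_i(w)\kappa_i-J_i\}m_w(S_i). \tag{S.3}$$
The only property of the second sum that we use is that it is a function of the design and of the rule's output.

**Lemma 3.** Draw $h\sim\mathcal N(0,\tau^2I)$, then the data from $P_{N,h}$, and then the matching from a blind rule. Call the joint law $\mathbb Q_N$. Let $\Omega_\tau$ be diagonal with entries $\max\{\omega_w-(2q\tau)^{-2},0\}$. For every $t\in\mathbb R^T$,
$$\limsup_N\big|E_{\mathbb Q_N}\exp(\mathrm it^{\mathrm T}G_N)\big|\le\exp(-t^{\mathrm T}\Omega_\tau t/2).$$

*Proof.* Condition on $(h,\mathcal D,\mathcal M)$. Because the rule is blind, the $\epsilon_i$ remain independent. For fixed $h$, uniformly in $i$ and the design,
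$$E\epsilon_i=N^{-1/2}s_{h,i}\sigma_i^2+O(N^{-1}),\qquad E\epsilon_i^2=\sigma_i^2+O(N^{-1/2}),\qquad E|\epsilon_i|^3=O(1).$$
Thus, for $|z|\le CN^{1/8}$, Taylor expansion gives
$$E\exp(\mathrm iz\epsilon_i/\sqrt N)=\exp\Big(\frac{\mathrm izs_{h,i}\sigma_i^2}{N}-\frac{z^2\sigma_i^2}{2N}\Big)+O(N^{-9/8}). \tag{S.4}$$

Call unit $i$ *light* if $\kappa_i\le N^{1/8}$, and *heavy* otherwise. There are at most $TN^{7/8}$ heavy units, because the weights in each arm sum to at most $N$. Each outcome has chi-squared divergence $O(1/N)$ from its conditional law at $h=0$. The joint law of the heavy outcomes is therefore within $o(1)$ in total variation of its law at $h=0$. So their factor in the characteristic function is within $o(1)$ of a number that has modulus at most one and does not depend on $h$.

For the light units, apply (S.4) with $z=t_{W_i}\eta_i/q$. Define
$$v_w=\frac1N\sum_{i\text{ light}}D_i(w)\eta_i^2\sigma_i^2,\qquad \beta_w=\frac1N\sum_{i\text{ light}}D_i(w)\eta_i\,g(\gamma_i)\sigma_i^2.$$
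All factors have modulus at most one, so their errors add. We obtain
$$E\{\exp(\mathrm it^{\mathrm T}G_N)\mid h,\mathcal D,\mathcal M\}=\Theta\prod_w\exp\Big(\frac{\mathrm it_wh_{2w}\beta_w}{q}-\frac{t_w^2v_w}{2q^2}\Big)+o(1),$$
where $|\Theta|\le1$ and $\Theta$ does not depend on $h_2$. The error is at most $2$. For each $h$ it tends to zero uniformly in $(\mathcal D,\mathcal M)$, so its expectation vanishes.

The vector $h_2$ is independent of $(h_0,h_1,\mathcal D,\mathcal M)$. Integrating it out gives
$$\big|E_{\mathbb Q_N}\exp(\mathrm it^{\mathrm T}G_N)\big|\le E_{\mathbb Q_N}\exp\Big\{-\frac1{2q^2}\sum_wt_w^2(v_w+\tau^2\beta_w^2)\Big\}+o(1).$$
By Lemma 1, the bound on the number of heavy units, and the law of large numbers,
$$v_w+\tau^2\beta_w^2\ge\frac1N\sum_{i\text{ light}}D_i(w)\rho(\gamma_i)\sigma_i^2+\beta_w+\tau^2\beta_w^2\ge q^2\omega_w-\frac1{4\tau^2}-o_p(1).$$
The left side is also nonnegative. Bounded convergence proves the lemma. ∎

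**Proof of Theorem 1.** We may assume $\mathcal R=\mathcal R(\Pi)<\infty$.

**Part 1 (Separating the semiparametric bound).** The supremum in the definition of $\mathcal R$ is nondecreasing in $H$. A diagonal argument therefore gives a subsequence along which its upper limit is at most $\mathcal R$ for every $H$. Along this subsequence, $\sqrt NA(\widehat\mu-\mu)$ is tight under $P$. Pass to a further subsequence on which $(U_N,AG_N)$ converges under $P$ to some $(U,\Xi)$.

By (c), the pair converges under each $P_{N,h}$, and the limit has density $\exp(h^{\mathrm T}U-h^{\mathrm T}\mathcal Ih/2)$ relative to the limit at $h=0$. In particular, $U\sim\mathcal N(\mathcal Ih,\mathcal I)$. By (S.2), weak convergence, and monotone convergence in $H$,
$$E_h|\Xi+A\Gamma(U-\mathcal Ih)|^2\le\mathcal R\quad\text{for every }h. \tag{S.5}$$
The second term inside the norm has second moment $\operatorname{tr}(AVA^{\mathrm T})$. Hence $E_h|\Xi|^2$ is bounded uniformly in $h$.

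Let $E^\tau$ denote expectation when $h\sim\mathcal N(0,\tau^2I)$. Given $(U,\Xi)$, the vector $h$ is normal with mean $(\mathcal I+\tau^{-2}I)^{-1}U$. It follows that
$$E^\tau(U-\mathcal Ih\mid U,\Xi)=\tau^{-2}E^\tau(h\mid U,\Xi).$$
When (S.5) is averaged over $h$, the cross term is therefore $2\tau^{-2}E^\tau(\Xi^{\mathrm T}A\Gamma h)$. This is $O(1/\tau)$ by the Cauchy–Schwarz inequality. Thus
$$\mathcal R\ge\operatorname{tr}(AVA^{\mathrm T})+E^\tau|\Xi|^2-C/\tau, \tag{S.6}$$
where $C$ does not depend on $\tau$.

**Part 2 (Bounding the remainder).** Let $\mathbb Q_N$ be the law in Lemma 3 for the blind rule of Definition 1. Let $\mathbb P_N$ be the corresponding law with the matching drawn from $\Pi$. Then $\mathrm{KL}(\mathbb P_N\|\mathbb Q_N)\le B$. By (b), Lemma 3 and the reverse Fatou lemma,
$$\limsup_NE_{\mathbb Q_N}e^{-\lambda|AG_N|^2/2}\le E\exp(-\lambda\zeta^{\mathrm T}A\Omega_\tau A^{\mathrm T}\zeta/2)=\det(I+\lambda A\Omega_\tau A^{\mathrm T})^{-1/2}.$$
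Apply (S.1) to $AG_N$. Let $N\to\infty$ along the subsequence, and then let $H\to\infty$. This yields
$$\lambda E^\tau|\Xi|^2\ge\log\det(I+\lambda A\Omega_\tau A^{\mathrm T})-2B.$$
Substitute in (S.6) and let $\tau\to\infty$. For every $\lambda>0$,
$$\mathcal R\ge\operatorname{tr}(AVA^{\mathrm T})+\frac1\lambda\Big\{\sum_j\log(1+\lambda\nu_j)-2B\Big\}.$$
If $B>0$ and $\Sigma\ne0$, take $\lambda=\lambda_B$. If $B=0$, let $\lambda\downarrow0$. If $\Sigma=0$, let $\lambda\to\infty$. Each case gives (3). ∎

### Attainment

**Lemma 4.** Under Assumptions 1–3, $\sqrt N(\overline\mu-\mu)=\Psi_N+o_p(1)$.

*Proof.* Fix $w$. If $\mathcal T=\{w\}$, then $\overline\mu(w)$ is the arm mean and the claim is immediate. Otherwise write
$$D=D(w),\qquad F=J(1-D),\qquad m=m_w(S),\qquad o=P(F=1\mid S)/p(w\mid S).$$
Then $D\gamma_w=D(J+o)$ and $E(Do-F\mid S)=0$. We work on the event that $\widehat p$ is bounded below. There, $o_i$ and $\widehat o_i$ lie in a fixed compact subset of $(0,\infty)$, and $\sum_i(\widehat o_i-o_i)^2=O_p(N\delta_N^2)$.

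**Part 1 (The quotas).** Let cell $\ell$ contain $n_\ell$ units, of which $n_\ell^D$ are donors. Given $\mathbf S=(S_i)_{i\le N}$, the count $n_\ell^D$ stochastically dominates a binomial $(n_\ell,c_0)$ variable. Hence, for any fixed $C'$,
$$n_\ell\Pr(n_\ell^D\le C'\mid\mathbf S)\le C,\qquad n_\ell^2E\{(n_\ell^D\vee1)^{-2}\mid\mathbf S\}\le C. \tag{S.7}$$
An unusable cell has a bounded number of donors. So the unusable cells contain $O_p(L_N)$ units in total.

Write $\sum'$ for sums restricted to usable cells. In such a cell, $\widetilde o_i:=x_i/M=\alpha_\ell\widehat o_i$, where $\alpha_\ell=\sum_{i\in\ell}F_i/\sum_{i\in\ell}D_i\widehat o_i$. Then
$$\Lambda_N:={\sum_\ell}'n_\ell^D(\alpha_\ell-1)^2\le C\sum_\ell\frac{\{\sum_{i\in\ell}(F_i-D_io_i)\}^2}{n_\ell^D\vee1}+C\sum_i(\widehat o_i-o_i)^2.$$
Given $\mathbf S$, the inner sum has fourth moment at most $Cn_\ell^2$. By (S.7) and the Cauchy–Schwarz inequality, each ratio has bounded expectation. Therefore
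$$\Lambda_N=O_p(L_N+N\delta_N^2)=o_p(\sqrt N),\qquad {\sum_i}'D_i(\widetilde o_i-o_i)^2=o_p(\sqrt N). \tag{S.8}$$

**Part 2 (The expansion).** The matches for recipients in unusable cells depend only on the design, so their outcomes contribute $O_p(L_N)$. Hence
$$N_J\overline\mu(w)-\sum_i(J_im_i+D_i\gamma_i\epsilon_i)={\sum_i}'D_i(\widetilde o_i-o_i)\epsilon_i+{\sum_i}'(D_i\widetilde o_i-F_i)m_i+O_p(L_N).$$
Given the design, the first sum on the right is centered, and its variance is $o_p(N)$ by (S.8).

In the second sum, the coefficients add to zero in each cell. We may therefore replace $m$ by the bounded residual
$$r=m-E(m\mid\text{cell},F=1).$$
Overlap gives $\|r\|^2\le c_0^{-1}E(Fr^2)\le c_0^{-1}e_N^2$. Suppressing unit indices, the second sum equals
$${\sum}'(Do-F)r+{\sum}'D(\widehat o-o)r+{\sum}'(\alpha_\ell-1)Do\,r+{\sum}'(\alpha_\ell-1)D(\widehat o-o)r.$$
We bound the four terms in turn.

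1. The first differs by $O_p(L_N)$ from a centered i.i.d. sum, so it is $O_p(\sqrt Ne_N+L_N)$.
2. The second is $O_p(N\delta_Ne_N)$ by the Cauchy–Schwarz inequality.
3. Since $E(Do\,r\mid\text{cell})=E(Fr\mid\text{cell})=0$, the donors' values $o_ir_i$ are independent and centered given all cell memberships and treatments. Thus $\sum_\ell(\sum_{i\in\ell}D_io_ir_i)^2/(n_\ell^D\vee1)=O_p(L_N)$. The third term is then $O_p\{(\Lambda_NL_N)^{1/2}\}$.
4. The fourth is $O_p\{(\Lambda_NN\delta_N^2)^{1/2}\}$.

All four are $o_p(\sqrt N)$ by Assumption 3. We conclude that $N_J\{\overline\mu(w)-\mu(w)\}=q\sum_i\psi_w(O_i)+o_p(\sqrt N)$, which proves the lemma. ∎

**Lemma 5.** Under Assumptions 1–3, the conditional law of $R$ given the data, when $\mathcal M\sim Q^*$, converges weakly in probability to $\mathcal N(0,\Omega)$.

*Proof.* During Step 2, each quota is a martingale and each product of two distinct quotas is a supermartingale. So, given the design, $Ek_i=x_i$ and $\operatorname{cov}(k_i,k_j)\le0$ for $i\ne j$. Splitting coefficients into positive and negative parts gives
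$$\operatorname{var}\Big({\sum_i}'z_ik_i\ \Big|\ \mathcal D\Big)\le\frac12{\sum_i}'z_i^2. \tag{S.9}$$
If $\mathcal T=\{w\}$, then $R_w=0=\omega_w$. Otherwise, since rounding preserves cell totals,
$$R_w=\frac1{\widehat q\sqrt N}{\sum_i}'D_i(w)\,\vartheta_i(\epsilon_i+r_i),\qquad \vartheta_i=\frac{k_i-x_i}{M},$$
with $r$ as in Lemma 4. By (S.9), the part involving $r_i$ is $O_p(e_N)$.

The equality case of Lemma 1 gives $\vartheta_i^2=\rho(\widetilde o_i)+g(\widetilde o_i)\vartheta_i$. Also, $\rho(o_i)=\rho(\gamma_i)$ for donors, by periodicity. Using (S.8), (S.9) and the Lipschitz property of $\rho$,
$$\frac1N{\sum_i}'D_i(w)\vartheta_i^2\sigma_i^2\xrightarrow{p}q^2\omega_w.$$
Let $\vartheta^\circ$ and $R^\circ$ come from a second, independent rounding. Conditioning on $\vartheta^\circ$ and using (S.9),
$$\frac1N{\sum_i}'D_i(w)\vartheta_i\vartheta_i^\circ\sigma_i^2\xrightarrow{p}0.$$

Given the design and both roundings, the $\epsilon_i$ are independent and centered, with bounded fourth moments. Different arms involve different units. By Lyapunov's theorem, $(R,R^\circ)$ converges to two independent $\mathcal N(0,\Omega)$ vectors.

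For bounded continuous $\varphi$, the variance of $E\{\varphi(R)\mid\text{data}\}$ equals $\operatorname{cov}\{\varphi(R),\varphi(R^\circ)\}$, which tends to zero. Its mean tends to the Gaussian expectation of $\varphi$. ∎

**Proof of Theorem 2.** We first show that, under $\Pi^B$, the conditional law of $AR$ given the data converges weakly in probability to $\mathcal N\{0,\Sigma(I+\lambda_B\Sigma)^{-1}\}$.

For $B=0$ this is Lemma 5. For $\Sigma=0$ it follows because the tilt makes $|AR|$ stochastically smaller. Now suppose $B>0$ and $\Sigma\ne0$. We have
$$b_N(\lambda)=-\frac\lambda2E_{\Pi_\lambda}|AR|^2-\log E_{Q^*}e^{-\lambda|AR|^2/2}.$$
For $\lambda>0$, the functions $e^{-\lambda y/2}$ and $ye^{-\lambda y/2}$ are bounded and continuous on $[0,\infty)$. Lemma 5 therefore gives $b_N(\lambda)\xrightarrow{p}b(\lambda)$. Moreover, $b_N'(\lambda)=\lambda\operatorname{var}_{\Pi_\lambda}(|AR|^2/2)\ge0$. Since $b$ is strictly increasing, $\widehat\lambda\xrightarrow{p}\lambda_B$.

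For bounded continuous $\varphi$, the quantity $E_{Q^*}\{\varphi(AR)e^{-\lambda|AR|^2/2}\}$ is uniformly Lipschitz in $\lambda\ge\lambda_B/2$. The conditional limit of $AR$ is thus $\mathcal N(0,\Sigma)$ tilted by $e^{-\lambda_B|y|^2/2}$, which is the stated normal law.

By contiguity, this convergence and Lemma 4 both hold under $P_N$. Hence
$$\sqrt NA\{\widehat\mu-\mu(P_N)\}=A\big[\Psi_N-\sqrt N\{\mu(P_N)-\mu\}\big]+AR+o_p(1).$$
The first term is a function of the data, and converges to $\mathcal N(0,AVA^{\mathrm T})$ by Lemma 2. The second has a nonrandom conditional limit law, so the two are asymptotically independent. This proves the limit theorem.

The limit is the same for every sequence $P_N\in\mathcal B_N(H)$. The supremum of the truncated risk therefore converges to the corresponding Gaussian expectation. Letting $H\to\infty$ gives equality in (3). ∎

**Proof of Corollary 1.** Let $\nu=a^{\mathrm T}\Omega a$. If $\nu>0$, put $d=1/(1+\lambda_B\nu)$. The equation $b(\lambda_B)=B$ becomes $d-1-\log d=2B$, so (i) follows from Theorems 1 and 2. If $\nu=0$, it follows from them directly.

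Since $d(B)=e^{d(B)-1-2B}\ge e^{-1-2B}$, taking $B=\log K$ gives the lower bound in (ii).

For the upper bound, draw $K$ independent matchings from $Q^*$ and keep the one with the smallest $|a^{\mathrm T}R|$. By Lemma 5 and the last part of the preceding proof, the risk is $a^{\mathrm T}Va+\nu E\min_{k\le K}\zeta_k^2$, with independent standard normal $\zeta_k$. The hazard rate of $|\zeta_1|$ increases from $(2/\pi)^{1/2}$. Thus $\min_k|\zeta_k|$ is stochastically smaller than an exponential variable with rate $K(2/\pi)^{1/2}$, whose second moment is $\pi/K^2$. ∎

### Choice of covariates

**Proof of Proposition 1.** When $\mathcal T=\mathbb W$, we have $\gamma_w=1/p(w\mid S)\ge1$ and
$$V+d\,\Omega=\operatorname{cov}\{m_1(S),\dots,m_T(S)\}+\operatorname{diag}_wE\big[D(w)\sigma_w^2(S)\{\gamma_w^2+d\rho(\gamma_w)\}\big]. \tag{S.10}$$

(i) Let $y=M\gamma_w\in[k,k+1]$, where the integer $k$ is at least $M$. Maximizing a quadratic in $1/y$ gives
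$$\frac{\rho(\gamma_w)}{\gamma_w^2}=\Big(1-\frac ky\Big)\Big(\frac{k+1}y-1\Big)\le\frac1{4k(k+1)}\le\frac1{4M(M+1)}.$$
The matrix inequality follows from (S.10). Equality holds in entry $(w,w)$ when $m_w$ is constant and $p(w\mid S)=(2M+1)/(2M+2)$.

(ii) Let $S^+=(S,Z)$. By Assumption 2, the outcome means and variances given $S^+$ equal those given $S$. Also,
$$E\{1/p(w\mid S^+)\mid S,W=w\}=1/p(w\mid S).$$
The function $x^2+d\rho(x)=(1-d)x^2+d\phi(x)$ is convex. Jensen's inequality in (S.10) gives $V(S^+)+d\,\Omega(S^+)\succeq V(S)+d\,\Omega(S)$.

Next, $p(w\mid S^+)=p(w\mid Z)$ by hypothesis. The law of total variance gives $\Omega(Z)\succeq\Omega(S^+)$. The influence function for $Z$ minus that for $S^+$ has entries
$$\{D(w)/p(w\mid Z)-1\}\big[m_w(S)-E\{m_w(S)\mid Z\}\big].$$
These are functions of $(S^+,W)$ with mean zero given $S^+$. They are therefore uncorrelated with the influence function for $S^+$, and $V(Z)\succeq V(S^+)$. ∎

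**Proof of Theorem 3.** Let $v^*$ denote the right side of (4). Put $\Delta=\sqrt Na^{\mathrm T}(\widehat\mu-\mu)$ and $z_i=a_{W_i}\kappa_i/(\widehat q\sqrt N)$. Then $\Delta$ equals $\sum_iz_i\epsilon_i$ plus a function of $(\mathcal D,\mathcal M)$.

Because the rule is blind, the law of $(\mathcal D,\mathcal M)$ does not depend on the outcome distribution. Consistency for $Y=\varphi(X)$, with $\varphi$ bounded, gives
$$N^{-1}\sum_iD_i(w)(\kappa_i-\gamma_i^X)\varphi(X_i)\xrightarrow{p}0, \tag{S.11}$$
where $\gamma_i^X$ is $\gamma_{W_i}^X$ evaluated at $X_i$. Consistency for independent random signs gives $\max_i\kappa_i=o_p(N)$. Indeed, with probability at least $1/2$, a weighted sum of random signs is at least its largest weight in absolute value.

Define light and heavy units as in Lemma 3, and let $\chi_N=N^{-1}\sum_{i\text{ heavy}}a_{W_i}^2\kappa_i$. Lemma 1 implies
$$\kappa_i^2\ge\phi(\gamma_i^X)+\{2\gamma_i^X+g(\gamma_i^X)\}(\kappa_i-\gamma_i^X).$$
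Together with (S.11), this gives
$$v_N:=\sum_{i\text{ light}}z_i^2\sigma_i^2\ge v^*-C\chi_N-o_p(1).$$
By (b) and (S.4) at $h=0$, with the heavy factors bounded by one,
$$E(e^{-\lambda\Delta^2/2}\mid\mathcal D,\mathcal M)\le(1+\lambda v_N)^{-1/2}+o_p(1).$$

Fix $\varepsilon>0$, and use this bound on the event $\chi_N\le\varepsilon$. On the complementary event,
$$\sum_{i\text{ heavy}}\min(z_i^2,1)\ge c\,\varepsilon\min\big(N^{1/8},\,N/\max_i\kappa_i\big).$$
The right side tends to infinity in probability. By (d), the conditional expectation of $e^{-\lambda\Delta^2/2}$ is then $o_p(1)$ on that event. Letting $\varepsilon\downarrow0$ yields
$$\limsup_NEe^{-\lambda\Delta^2/2}\le(1+\lambda v^*)^{-1/2}.$$
Apply (S.1) with $\mathbb P=\mathbb Q$. The left side of (4) is at least $\lambda^{-1}\log(1+\lambda v^*)$, which tends to $v^*$ as $\lambda\downarrow0$. ∎

## S.3 Variance Estimation

Let $\widehat m_w$ be the mean outcome of arm $w$ in each cell, set to zero if the cell has no such unit. Let $\widehat\gamma_w$ be computed from $\widehat p$. Form $\widehat\psi_i$ by substituting $\widehat m_w$, $\widehat\gamma_w$, $\widehat q$ and $\overline\mu$ in $\psi$, and put
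$$\widehat V=\frac1N\sum_i\widehat\psi_i\widehat\psi_i^{\mathrm T},\qquad \widehat\omega_w=\frac1{N\widehat q^{\,2}}\sum_iD_i(w)\rho\{\widehat\gamma_w(S_i)\}\{Y_i-\widehat m_w(S_i)\}^2.$$
With $\widehat\Sigma=A\operatorname{diag}(\widehat\omega)A^{\mathrm T}$, the covariance estimator is
$$A\widehat VA^{\mathrm T}+\widehat\Sigma(I+\widehat\lambda\widehat\Sigma)^{-1}.$$

To prove consistency, condition on the cell memberships and treatments. Each cell mean has mean squared error at most $C/(n_\ell^D\vee1)$ about $E(Y\mid\text{cell},W=w)$. By (S.7) and overlap,
$$N^{-1}\sum_i\{\widehat m_w(S_i)-m_w(S_i)\}^2=O_p(L_N/N+e_N^2)=o_p(1).$$
The values $\widehat\gamma_w(S_i)$ depend only on the design, are bounded with probability tending to one, and are consistent in empirical mean square. Hence $N^{-1}\sum_i|\widehat\psi_i-\psi(O_i)|^2=o_p(1)$, and $\widehat V\xrightarrow{p}V$. Since $\rho$ is bounded and Lipschitz, $\widehat\omega_w\xrightarrow{p}\omega_w$ as well.

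If $\Sigma\ne0$, we have $\widehat\lambda\xrightarrow{p}\lambda_B$. If $\Sigma=0$, the second term of the estimator is bounded by $\widehat\Sigma=o_p(1)$. Consistency follows under $P$, and under every sequence $P_N\in\mathcal B_N(H)$ by contiguity. ∎
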